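# Homotopy Methods That Transfer Global Optimality Can Be Fast-Forwarded

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods train a model by deforming a solved source task into a target task while following a minimizer. Their appeal is that local steps may carry a *global* optimum all the way to the target. We characterize the tasks for which this is possible in a way that tolerates small changes of the labels. Consider any smooth model and any homotopy whose objective is affine in the target labels, and let $\kappa$ bound its size and conditioning. We prove that, if the followed minimizer stays globally optimal under label perturbations of norm $\eta$, then its endpoint can be found with $O(\eta^{-2}\log\kappa)$ rounds of linear regression. Conversely, every $r$-round learner can be turned into such a homotopy, with $\kappa$ exponential in $r$. Homotopies that follow a *local* minimizer are exponentially more powerful, since they simulate all correlational statistical query algorithms at polynomial cost. For staircase functions of length $m$, global optimality can be transferred at polynomial cost when $\eta\le m^{-1/2}$, while every architecture, source task and homotopy needs $\kappa\ge 2^{\Omega(\eta\sqrt m)}$.

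## 1 INTRODUCTION

A continuation method reaches a hard problem through a sequence of nearby problems, each initialized at the solution of its predecessor (Allgower & Georg, 1990). Gargiani et al. (2020a) apply this principle to transfer learning by interpolating between source and target data. They assume that the global minimizer moves at bounded speed inside a strongly convex basin, and prove that stochastic gradient descent (SGD) then keeps up with it.

This leaves open which tasks admit such a path. A failure for one network or one interpolation says little, because another architecture, regularizer or source task might repair it. One may hope that every task that can be learned step by step admits a homotopy that remains optimal throughout.

We show that this hope fails for a general reason: if optimality is preserved robustly, then almost all the steps can be skipped. Section 2 reviews earlier work and Section 3 fixes the setting. The contributions are the following.

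1. We prove that the endpoint of every robustly optimal homotopy can be found in $O(\eta^{-2}\log\kappa)$ rounds of access to the data. On tasks that need more rounds, the method therefore passes through a spurious local minimum for some slightly perturbed target (Section 4).

2. We prove converses that use only label interpolation and the square loss. Following a local minimizer is polynomially equivalent to learning with correlational queries. Robustly following a global minimizer is quasi-polynomially equivalent to learning with polylogarithmically many rounds of such queries (Section 4).

3. For staircase functions, we separate the two notions and locate the threshold in $\eta$ up to a logarithmic factor. The example also shows that both factors in the round bound are nearly necessary (Section 5).

## 2 RELATED WORK

**Homotopy and Graduated Optimization.** Hazan et al. (2016) and Gargiani et al. (2020a) derive guarantees from the hypothesis that successive global minimizers are close and have strongly convex neighborhoods. Gargiani et al. (2020b) replace strong convexity with a local Polyak–Łojasiewicz condition. Anandkumar et al. (2017) analyze a homotopy for tensor PCA, and Liu & Mou (2026) study the effect of gradual task changes on plasticity. We know of no earlier result that limits such paths over all models and homotopies. The tracking proof of Gargiani et al. (2020a) uses only local properties, so it is consistent with our results.

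**Statistical Queries and Adaptivity.** The query model is due to Kearns (1998). Feldman (2008) identifies evolvability with correlational queries. Abbe et al. (2021b) simulate query algorithms by gradient descent on designed models. Our converse is in the same spirit, but it produces a path of nondegenerate minimizers. Feldman et al. (2017) transfer query lower bounds to convex programs. That approach cannot give our lower bound, because our hard tasks are easy for query algorithms. The need for adaptive rounds is studied by Kasiviswanathan et al. (2011) and Dagan & Feldman (2020). Staircases were proposed as a model of hierarchical learning by Abbe et al. (2021a).

**Origins of the Proof Ideas.** Perturbing a linear objective in a direction that is invisible at its optimum is Kuiper's (1970) argument for bounding the codimension of tight immersions. Adding two optimality inequalities is the monotonicity argument of mechanism design (Rochet, 1987), where Chawla et al. (2012) show that monotonicity can be costly. We also use an energy increment (Frieze & Kannan, 1999), optimal strategies of symmetric games (Fisher & Ryan, 1992), and randomly shifted rounding (Impagliazzo et al., 2022). The new step combines the first two ideas into a contraction that acts on an entire non-convex path at once.

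## 3 BACKGROUND

### 3.1 Homotopies Across Data Distributions

Inputs follow a known distribution $\nu$. Let $\mathcal H=L^2(\nu)$, with real scalar or vector values. We identify a target task with its regression function $f(x)=\mathbb E[y\mid x]$. We consider population objectives that, up to terms independent of $\theta$, have the form

$$H(\theta,\lambda;f)=c(\theta,\lambda)-\langle f,G(\theta,\lambda)\rangle,\qquad \lambda\in[0,1],\qquad G(\cdot,0)=0. \tag{1}$$

The real function $c$ and the $\mathcal H$-valued function $G$ are fixed before the target labels are seen. They encode the architecture, the source task, the regularizer and the deformation.

Both homotopies of Gargiani et al. (2020a) have this form. For a network $N_\theta$ trained with the square loss on labels $(1-\lambda)y_s+\lambda y_t$, we have $G=2\lambda N_\theta$. For the cross-entropy with interpolated inputs and labels, we have $G(x)=\lambda\,\mathbb E_{x_s}\log p_\theta((1-\lambda)x_s+\lambda x)$. Smoothing in $\theta$ and reweighting of the inputs preserve the form (1). If the labels take only two values, then *every* loss has this form.

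### 3.2 Correlational Queries and Rounds

A *query* is a function $\phi\in\mathcal H$ with $\|\phi\|\le1$. A *valid answer* of tolerance $\tau\le 1$ is any number within $\tau$ of $\langle f,\phi\rangle$. In one *round*, an algorithm submits a list of queries and then receives all the answers. Algorithms may be randomized and must succeed for all valid answers. Their internal computation is not charged.

Let $P_Z$ be the orthogonal projection onto a finite-dimensional subspace $Z$. Querying an orthonormal basis of $Z$ gives $P_Zf$ up to an error $\tau\sqrt{\dim Z}$. A round is thus one linear regression on features chosen in advance.

## 4 THEORETICAL ANALYSIS

Logarithms are in base two, and all implicit constants are absolute.

### 4.1 ASSUMPTIONS

A single number $\kappa\ge100$ bounds all the constants of the method.

**Assumption 4.1** (bounded derivatives). *A $\kappa$-scheme consists of an open set $\Theta\subseteq\mathbb R^d$ with $d\le\kappa$, a starting point $\theta_0\in\Theta$, and an objective (1). The maps $c$ and $G$ are $C^3$ in $\theta$. They and their $\theta$-derivatives up to order three have operator norm at most $\kappa$ on $\Theta\times[0,1]$.*

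**Definition 4.2** (stable path). *Let $\|f\|\le2$. A stable path for $f$ is a $\kappa$-Lipschitz map $\theta^f:[0,1]\to\Theta$ with $\theta^f(0)=\theta_0$ such that, for every $\lambda$:*

- *$\nabla_\theta H(\theta^f(\lambda),\lambda;f)=0$;*
- *the closed ball of radius $1/\kappa$ around $\theta^f(\lambda)$ lies in $\Theta$, and $H(\cdot,\lambda;f)$ is $(1/\kappa)$-strongly convex on it.*

These are the strong convexity and regularity assumptions of Gargiani et al. (2020a), imposed for all $\lambda$. A stable path is unique, since two of them agree on a set that is both open and closed.

**Definition 4.3** (optimal path). *Put $\sigma=\kappa^{-14}$. A stable path is optimal if*

$$H(\theta^f(\lambda),\lambda;f)\le H(\theta,\lambda;f)+\sigma\qquad\forall\theta\in\Theta,\ \forall\lambda\in[0,1].$$

A stable path of exact global minimizers is in particular optimal.

We treat two models of label perturbation together. Each specifies a symmetric cone $\mathcal C\subseteq\mathcal H$ and a family of *admissible* subspaces.

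- In the **dense model**, $\mathcal C=\mathcal H$ and every finite-dimensional subspace is admissible.
- In the **sparse model**, we fix an orthonormal basis and an integer $s\le\kappa$. The cone $\mathcal C$ consists of the vectors with at most $s$ nonzero coefficients. Admissible subspaces are spanned by finitely many basis vectors.

**Assumption 4.4** (robust optimality). *Let $1/\kappa\le\eta\le1$, and let $f\in\mathcal C$ with $\|f\|\le1$. A scheme is $\eta$-robust at $f$ if there is an admissible subspace $U_f$ of dimension at most $\kappa$ such that $f+e$ has an optimal path for every $e\in\mathcal C\cap U_f^\perp$ with $\|e\|\le\eta$.*

**Remark 4.5.** With $U_f=\{0\}$, the assumption asks that the guarantee hold on a neighborhood of the target. Allowing a larger $U_f$ weakens it. The scheme may then protect the statistics it relies on, so that the perturbations do not make the task harder to learn.

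### 4.2 FUNDAMENTAL THEORETICAL PRELIMINARIES

Fix a $\kappa$-scheme. Set $\varepsilon=\kappa^{-16}$, $\gamma=\lceil\kappa^7\rceil$ and $\lambda_i=i/\gamma$ for $0\le i\le\gamma$. Write

$$\theta_i^f=\theta^f(\lambda_i),\qquad H_i^f=H(\cdot,\lambda_i;f),\qquad G_i=G(\cdot,\lambda_i),\qquad \phi_i^f=G_i(\theta_i^f).$$

For an admissible $Z$, let $f^Z=f-P_Zf$ and

$$|\phi|_Z=\sup\{\langle e,\phi\rangle:\ e\in\mathcal C\cap Z^\perp,\ \|e\|\le1\}.$$

This seminorm measures the part of $\phi$ that $Z$ misses. It is at most $\|\phi\|$, and it decreases as $Z$ grows. If $f\in\mathcal C$ and $Z\subseteq Z'$ are admissible, then $f^Z$ and $f^Z-f^{Z'}$ belong to $\mathcal C\cap Z^\perp$.

For a target $g$ at which the scheme is robust, choose an admissible subspace $V(g)\supseteq U_g$ such that

$$|\phi|_{V(g)}\le\varepsilon\quad\text{for all }\phi\in\{G_i(\theta_i^g),\ \partial_aG_i(\theta_i^g),\ \partial_a\partial_bG_i(\theta_i^g):\ i\le\gamma,\ a,b\le d\}. \tag{2}$$

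In the dense model, we add the span of these functions to $U_g$. In the sparse model, we add every basis vector on which one of them has a coefficient of modulus above $\varepsilon/\sqrt s$. There are at most $s\kappa^2/\varepsilon^2$ such vectors per function. In both models, $\dim V(g)\le\kappa^{O(1)}$.

In the next three propositions, the scheme is $\eta$-robust at $f$ and at $g$, and $Z,Z'$ are admissible.

**Proposition 4.6** (exchange inequality). *If $\|P_Z(f-g)\|\le\varepsilon$ and $Z'\supseteq V(g)$, then for every $i$*

$$\eta\,|\phi_i^f|_{Z'}\le\langle f^Z-g^Z,\ \phi_i^f-\phi_i^g\rangle+4\sigma. \tag{3}$$

*Proof.* See Section A.1. □

**Proposition 4.7** (small residuals force close paths). *Suppose that $\|P_Z(f-g)\|\le\varepsilon$, and that $|\phi_j^f|_Z,|\phi_j^g|_Z\le2\kappa^{-12}$ for all $j\le i$. Then, for all $j\le\min(i+1,\gamma)$,*

$$\|\theta_j^f-\theta_j^g\|\le\kappa^{-5}\qquad\text{and}\qquad|\phi_j^f|_{V(g)}\le\sigma.$$

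*Proof.* See Section A.2. □

**Proposition 4.8** (energy decrement). *Let $Z\subseteq Z'$ and $W\ge\kappa^{-12}$. Suppose that some $\phi$ satisfies*

$$|\phi|_Z\le W,\qquad|\langle f^Z,\phi\rangle|>\eta W/16, \tag{4}$$

*and $|\phi|_{Z'}\le\sigma$. Then $\|f^{Z'}\|^2\le\|f^Z\|^2-\eta^2/1024$.*

*Proof.* See Section A.3. □

Inequality (3) is where global optimality enters. A perturbation that the path of $g$ cannot detect is free to reward any distant parameter whose features leave $V(g)$. If that parameter is not to overtake the path, its features must lie near $V(g)$. The path of one target therefore reveals features of the paths of other targets, for all values of $\lambda$ at once.

### 4.3 MAIN THEORETICAL CONTRIBUTIONS

Let $\mathcal F$ be a finite set of targets at which the scheme is $\eta$-robust, and let $f\in\mathcal F$ be unknown. Algorithm 1 guesses targets, computes their paths without using the data, and regresses the labels on the features of those paths.

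The algorithm maintains a subspace $Z$, a set $\mathcal F_Z$ of targets consistent with the last regression, and a scale $W$. Given these, we write

$$g\to_i h\quad\iff\quad|\langle h^Z,\phi_j^g\rangle|>\eta W/16\ \text{ for some }j\le i,$$

$$\mathcal A_i=\{g\in\mathcal F_Z:\ |\phi_j^g|_Z\le W\text{ for all }j\le i,\ \text{ and }g\not\to_i g\}.$$

The game on $\mathcal A_i$ with payoff $\mathbf 1[g\to_ih]-\mathbf 1[h\to_ig]$ is antisymmetric, so its value is zero. Hence every nonempty $\mathcal A_i$ carries a distribution $p_i$ with

$$\Pr_{g\sim p_i}[g\to_ih]\ \ge\ \Pr_{g\sim p_i}[h\to_ig]\qquad\forall h\in\mathcal A_i. \tag{5}$$

---

**Algorithm 1** Fast-Forwarding a Homotopy

Start with $Z=\{0\}$ and $\mathcal F_Z=\mathcal F$. Repeat the following *phase*.

For $k=0,\dots,k_*=\lfloor13\log\kappa\rfloor$:

1. Set $W=\kappa2^{-k}$.
2. For each $0\le i\le\gamma$ with $\mathcal A_i\ne\emptyset$, draw $g_i\sim p_i$.
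3. Replace $Z$ by $Z+\sum_iV(g_i)$.
4. In one round, estimate $P_Zf$ to within $\varepsilon/2$. Let $\mathcal F_Z$ consist of the $g\in\mathcal F$ for which $P_Zg$ is within $\varepsilon/2$ of the estimate.
5. If $\{\theta^g(1):g\in\mathcal F_Z\}$ has diameter at most $1/\kappa$, return one of its points.

---

**Theorem 4.9** (fast-forwarding). *Let a $\kappa$-scheme be $\eta$-robust at every member of a finite set $\mathcal F$, in either perturbation model, and let $0<\delta\le1/2$. For every $f\in\mathcal F$, with probability at least $1-\delta$, Algorithm 1 returns a point within $1/\kappa$ of $\theta^f(1)$ after*

$$O\big((\eta^{-2}+\log(1/\delta))\log\kappa\big)$$

*rounds. The number of queries in these rounds and their inverse tolerance are polynomial in $\kappa$ and $\log(1/\delta)$. None of the bounds depends on $|\mathcal F|$ or on $\dim\mathcal H$.*

*Proof.* See Section B.1. □

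Tracking the path by gradient descent uses polynomially many rounds in $\kappa$, so for fixed $\eta$ the saving is exponential. When no such saving is possible, the proof identifies what goes wrong.

**Corollary 4.10** (spurious minima are necessary). *In the dense model, let $\mathcal F$ be a finite subset of the unit ball whose members have stable paths. Let $1/\kappa\le\eta\le1$, and suppose that no query algorithm achieves the guarantee of Theorem 4.9. Then there are $g\in\mathcal F$, a value $\lambda$, and $e$ with $\|e\|\le\eta$ such that $\theta^g(\lambda)$ is a local minimizer of $H(\cdot,\lambda;g+e)$, has Hessian at least $I/\kappa$, and lies more than $\sigma$ above the infimum.*

*Proof.* See Section B.2. □

For the converse, we equip a scheme with a *read-out*, which is a map from parameters to outputs.

**Theorem 4.11** (converse). *Let an algorithm ask at most $Q$ queries of tolerance $\tau$ in $r$ rounds, and let $0<\delta<1$. There is a random scheme with a read-out such that, for every $f$ with $\|f\|\le1$, the following holds with probability at least $1-\delta$. The target has a stable path, and all points within $1/\kappa$ of its endpoint are read as the output of the algorithm, run with fresh coins and valid answers. For some $P=\mathrm{poly}(Q,1/\tau,1/\delta)$, one can achieve either of the following:*

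*(a) $\kappa=P$;*

*(b) $\kappa=P^r$, and on the same event the scheme is $1$-robust at $f$ in the dense model, with exact global minimizers.*

*In both cases, the objective is the square loss of a fixed model under linear interpolation of the labels, padded with two constant coordinates.*

*Proof.* See Section C.2. □

A *problem* is a sequence of finite sets $\mathcal F_n$ of targets of norm at most one, with a set of acceptable outputs for each target. A scheme *succeeds* at $f$ if $f$ has a stable path and all points within $1/\kappa$ of its endpoint are read as acceptable outputs. A class of random schemes or algorithms *solves* the problem if, for every fixed $p<1$, some member succeeds at each target with probability at least $p$.

**Corollary 4.12** (characterization).

*(a) A problem is solved by schemes with $\kappa=\mathrm{poly}(n)$ if and only if it is solved by query algorithms with $Q,1/\tau=\mathrm{poly}(n)$.*

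*(b) Fix $\eta\in(0,1]$, and include $\eta$-robustness in the dense model in the definition of success. A problem is then solved by schemes with $\log\kappa=\mathrm{polylog}(n)$ if and only if it is solved by query algorithms with $r,\log Q,\log(1/\tau)=\mathrm{polylog}(n)$.*

*Proof.* See Section C.3. □

## 5 TRANSFERRING OPTIMALITY TO STAIRCASE TARGETS

### 5.1 Problem Formulation

Let the inputs $x_{j,b}$, for $1\le j\le m$ and $b\in\{0,1\}$, be independent uniform signs. For a binary string $u$ of length at most $m$, put $\chi_u=\prod_{j\le|u|}x_{j,u_j}$. The *staircase* indexed by $a\in\{0,1\}^m$ is

$$f_a=\frac1{\sqrt m}\sum_{j=1}^m\chi_{a_1\dots a_j}.$$

We use the sparse model with the monomial basis and $s=m$, so a perturbation adds at most $m$ stray monomials. Let $U_a$ be the span of the $2m$ monomials $\chi_{a_1\dots a_{j-1}b}$. If $e\perp U_a$, then $2m$ queries recover $a$ from $f_a+e$, one bit at a time.

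A scheme with read-out $\theta\mapsto h_\theta\in\mathcal H$ *learns* $f_a$ if it succeeds at $f_a$, where $h$ is acceptable when $\|h-f_a\|^2\le1/2$.

### 5.2 The Threshold for Global Optimality

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following hold for $m\ge2$.*

*(a) There is one scheme with $\kappa=\mathrm{poly}(m)$ under which every $f_a+e$, with $e\perp U_a$ and $\|e\|\le1$, has a stable path. The path does not depend on $e$, and the read-out recovers $a$. It consists of exact global minimizers whenever $\|e\|\le m^{-1/2}$.*

*(b) There is a scheme with $\log\kappa=O(\sqrt{m\log m})$ that learns every $f_a$ and is $1$-robust at every $f_a$.*

*(c) Let $m^{-1/2}\le\eta\le1$ and $m\le\kappa\le2^{c_0\eta\sqrt m}$. For every $\kappa$-scheme and every read-out, the fraction of strings $a$ such that the scheme learns $f_a$ and is $\eta$-robust at $f_a$ is at most $2^{-\eta\sqrt m}$.*

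*Proof.* See Section D. □

Consider the family of all $f_a+e$ with $e\in\mathcal C\cap U_a^\perp$ and $\|e\|\le m^{-1/4}$. A homotopy of polynomial size learns it with vanishing error by following a local minimizer. Any homotopy that learns it by following the global minimizer needs $\kappa\ge2^{\Omega(m^{1/4})}$. For polynomial $\kappa$, the largest tolerable $\eta$ lies between $1/\sqrt m$ and $O(\log m/\sqrt m)$.

**Remark 5.2** (arbitrary losses). For the sparse perturbations above, $|f_a+e|\le2\sqrt m$ pointwise. These targets are therefore regression functions of labels with the two values $\pm2\sqrt m$. For such labels, part (c) applies to every loss function that satisfies Assumption 4.1.

**Remark 5.3** (sharpness of Theorem 4.9). By Lemma D.1, learning staircases with $Q,1/\tau\le\kappa^{O(1)}$ takes $\Omega(m/\log\kappa)$ rounds. For the scheme in (a), with $\eta=m^{-1/2}$, this is $\Omega(\eta^{-2}/\log\kappa)$. For the scheme in (b), it is $\Omega(\log\kappa/\log\log\kappa)$.

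## 6 CONCLUSIONS

A homotopy can carry out a long hierarchical learning process, but it cannot remain robustly optimal while doing so. Up to quasi-polynomial factors, global optimality can be robustly transferred exactly to the tasks that need few rounds of adaptivity. Analyses of gradual transfer on deeper tasks should therefore allow the tracked minimizer to be suboptimal along the way.

The results concern population objectives, a known input distribution, smooth models and isolated minimizers. The perturbation in the lower bound may depend on the scheme. Algorithm 1 saves rounds of access to the data, and we do not claim that it is computationally efficient. The models in the converse are built for the purpose. Extending the characterization to manifolds of minimizers remains open.

## A PROOFS OF THE PRELIMINARY RESULTS

Between consecutive grid points, a stable path moves by at most $\kappa/\gamma\le\kappa^{-6}$.

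**Lemma A.1.** *Let $f$ and $g$ have stable paths. If $\|\nabla H_i^f(\theta_i^g)\|\le\xi\le\kappa^{-2}/2$ for all $i$, then $\|\theta_i^f-\theta_i^g\|\le\kappa\xi$ for all $i$.*

*Proof.* Both paths start at $\theta_0$. If the bound holds at $i-1$, then the distance at $i$ is at most $\kappa\xi+2\kappa^{-6}\le1/\kappa$. Strong convexity around $\theta_i^f$ now gives $\|\theta_i^f-\theta_i^g\|\le\kappa\|\nabla H_i^f(\theta_i^g)\|\le\kappa\xi$. □

The cost of exchanging the minimizers of two targets is

$$S_i=\big[H_i^g(\theta_i^f)-H_i^g(\theta_i^g)\big]+\big[H_i^f(\theta_i^g)-H_i^f(\theta_i^f)\big]. \tag{6}$$

The terms involving $c$ cancel, so $S_i=\langle f-g,\phi_i^f-\phi_i^g\rangle$. If $\|P_Z(f-g)\|\le\varepsilon$, the component of $f-g$ in $Z$ contributes at most $2\kappa\varepsilon\le\sigma$. Hence

$$S_i\le\langle f^Z-g^Z,\phi_i^f-\phi_i^g\rangle+\sigma. \tag{7}$$

### A.1 PROOF OF PROPOSITION 4.6

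Take $e\in\mathcal C\cap Z'^\perp$ with $\|e\|\le1$, and put $g'=g+\eta e$. Since $e\perp U_g$, the target $g'$ has an optimal path. By (2) and $\nabla H_i^g(\theta_i^g)=0$,

$$\|\nabla H_i^{g'}(\theta_i^g)\|\le\sqrt d\,\varepsilon\le\kappa\varepsilon\qquad\forall i.$$

Lemma A.1 gives $\|\theta_i^{g'}-\theta_i^g\|\le\kappa^2\varepsilon$. By convexity around $\theta_i^{g'}$, it follows that $H_i^{g'}(\theta_i^g)-H_i^{g'}(\theta_i^{g'})\le\kappa^3\varepsilon^2\le\varepsilon$. Therefore

$$H_i^{g'}(\theta_i^g)\le H_i^{g'}(\theta)+\sigma+\varepsilon\qquad\forall\theta\in\Theta. \tag{8}$$

Set $\theta=\theta_i^f$, expand $H_i^{g'}=H_i^g-\eta\langle e,G_i\rangle$, and use $|\langle e,\phi_i^g\rangle|\le\varepsilon$. This gives

$$\eta\langle e,\phi_i^f\rangle\le H_i^g(\theta_i^f)-H_i^g(\theta_i^g)+2\sigma.$$

The path of $f$ is optimal, so the second bracket in (6) is at least $-\sigma$. The right-hand side is thus at most $S_i+3\sigma$. Apply (7) and take the supremum over $e$. □

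### A.2 PROOF OF PROPOSITION 4.7

For $j\le i$, each of the four inner products in (7) has modulus at most $2\kappa^{-12}$. Hence $S_j\le9\kappa^{-12}$.

Let $\Delta_j=\theta_j^f-\theta_j^g$, so that $\Delta_0=0$. Suppose that $j\le i$ and $\|\Delta_j\|\le\kappa^{-5}$. By strong convexity, each bracket in (6) is at least $\|\Delta_j\|^2/(2\kappa)$, and so $\|\Delta_j\|\le3\kappa^{-11/2}$. If $j<\gamma$, then

$$\|\Delta_{j+1}\|\le3\kappa^{-11/2}+2\kappa^{-6}\le\kappa^{-5}.$$

The first claim follows by induction.

For the second claim, expand $G_j$ to second order at $\theta_j^g$. We bound the polynomial part by (2) and the remainder by Assumption 4.1:

$$|\phi_j^f|_{V(g)}\le\varepsilon\big(1+\|\Delta_j\|_1+\tfrac12\|\Delta_j\|_1^2\big)+\tfrac\kappa6\|\Delta_j\|^3\le2\varepsilon+\tfrac16\kappa^{-14}\le\sigma.\qquad\square$$

### A.3 PROOF OF PROPOSITION 4.8

Put $e=f^Z-f^{Z'}\in\mathcal C\cap Z^\perp$. We have $|\langle f^{Z'},\phi\rangle|\le\sigma$ and $\eta W\ge\kappa^{-13}\ge100\sigma$. Thus

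$$\|e\|\,W\ge|\langle e,\phi\rangle|>\eta W/16-\sigma\ge\eta W/32.$$

The claim follows from $\|f^Z\|^2=\|f^{Z'}\|^2+\|e\|^2$. □

## B FAST-FORWARDING

### B.1 PROOF OF THEOREM 4.9

The true target always belongs to $\mathcal F_Z$, so any returned point is correct. Moreover, every $g\in\mathcal F_Z$ satisfies $\|P_Z(f-g)\|\le\varepsilon$.

Call a phase *successful* if the algorithm returns during it, or if $\|f^Z\|^2$ decreases during it by at least $\eta^2/1024$. We show that each phase is successful with probability at least $1/2$, conditionally on the past.

Let $Z_k$ be the subspace at the start of round $k$ of the phase, and let $Z_{k+1}$ be its update. Put $W_k=\kappa2^{-k}$, so that $\kappa^{-12}\le W_{k_*}<2\kappa^{-12}$.

**The invariant.** For the analysis only, we define indices $\gamma=i_{-1}\ge i_0\ge i_1\ge\cdots$. We maintain, at the start of round $k$, the bound

$$|\phi_j^f|_{Z_k}\le W_k\qquad\forall j\le i_{k-1}. \tag{9}$$

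It holds for $k=0$ because $\|\phi_j^f\|\le\kappa$. In round $k$, let $i_k$ be the largest $i\le i_{k-1}$ with $f\not\to_if$. Such an index exists because $\phi_0^f=0$. By (9), we have $f\in\mathcal A_{i_k}$. We also record the following fact:

$$\text{if }i_k<i_{k-1},\text{ then }\phi^f_{i_k+1}\text{ satisfies (4) with }(Z,W)=(Z_k,W_k). \tag{10}$$

**One round.** Write $i=i_k$, and let $g=g_i$ be the guess drawn from $p_i$. There are three outcomes.

1. *$g\to_if$.* Some $\phi_j^g$ satisfies (4) with $(Z_k,W_k)$, and $|\phi_j^g|_{Z_{k+1}}\le\varepsilon$ by (2). The phase is successful by Proposition 4.8.

2. *$f\to_ig$ and $g\not\to_if$.* We make no further claim about this phase.

3. *Neither relation holds.* For $j\le i$, all four inner products in (3) have modulus at most $\eta W_k/16$. Hence
$$\eta|\phi_j^f|_{Z_{k+1}}\le\eta W_k/4+4\sigma\le\eta W_k/2,$$
which is (9) for round $k+1$.

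Apply (5) with $h=f$. Conditionally on the history before the draw, outcome 1 is at least as likely as outcome 2. Summing over $k$, the probability that the first outcome different from 3 is outcome 2 is at most $1/2$. It remains to show that the phase is successful when outcome 3 occurs in every round.

**The last round.** Let $i=i_{k_*}$ and let $g=g_i$ be the corresponding guess in round $k_*$. Both $f$ and $g$ lie in $\mathcal A_i$, and $W_{k_*}<2\kappa^{-12}$. Proposition 4.7 therefore applies. Put $Z'=Z_{k_*+1}$, which contains $V(g)$.

Suppose first that $i<\gamma$. Proposition 4.7 gives $|\phi_{i+1}^f|_{Z'}\le\sigma$. Let $k$ be the last round in which the index decreased, so that $i_k=i$. By (10), the same function $\phi_{i+1}^f$ satisfies (4) with $(Z_k,W_k)$. The phase is successful by Proposition 4.8.

Suppose now that $i=\gamma$. Then $\|\theta_j^f-\theta_j^g\|\le\kappa^{-5}$ for all $j$. The Hessian of $H_j^f$ has norm at most $2\kappa$, so $\|\nabla H_j^f(\theta_j^g)\|\le2\kappa^{-4}$. Take any $h\in\mathcal F_{Z'}$ and write

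$$h-f=P_{Z'}(h-f)+h^{Z'}-f^{Z'}.$$

By (2), we get $|\langle h-f,\partial_aG_j(\theta_j^g)\rangle|\le(\kappa+2)\varepsilon$ for every coordinate $a$. Thus $\|\nabla H_j^h(\theta_j^g)\|\le3\kappa^{-4}$ for all $j$. Lemma A.1 places $\theta^h(1)$ within $3\kappa^{-3}$ of $\theta^g(1)$. The test in step 5 is met, and the algorithm returns.

**Counting.** The quantity $\|f^Z\|^2$ is nonincreasing and lies in $[0,1]$. The algorithm therefore returns after at most $1024\eta^{-2}+1$ successful phases. By comparison with a sequence of fair coins, $O(\eta^{-2}+\log(1/\delta))$ phases suffice with probability at least $1-\delta$.

Each phase has $k_*+1$ rounds, and each round adds $\kappa^{O(1)}$ dimensions to $Z$. Step 4 uses $\dim Z$ queries of tolerance $\varepsilon/(2\sqrt{\dim Z})$. Since $\eta\ge1/\kappa$, the stated bounds follow. □

### B.2 PROOF OF COROLLARY 4.10

Take $U_g=\{0\}$, and let $V(g)$ be the span of the functions in (2). A perturbation $e\perp V(g)$ changes neither the gradient nor the Hessian of the objective at any $\theta_i^g$. Each $\theta_i^g$ thus remains a local minimizer for $g+e$, with Hessian at least $I/\kappa$.

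Suppose that it is within $\sigma$ of the infimum for all $g$, all $i$, and all such $e$ with $\|e\|\le\eta$. Then (8) holds, and the choice $e=0$ gives optimality of each path at the grid points. These two facts and the existence of stable paths are the only consequences of Assumption 4.4 used above. Algorithm 1 would then achieve the guarantee of Theorem 4.9, a contradiction. □

## C FROM QUERY ALGORITHMS TO HOMOTOPIES

### C.1 HOMOTOPIES FROM DECISION TREES

A *tree* of depth $r$ and width $q$ assigns an affine map $L_u(f)=b_u+T_uf\in\mathbb R^q$ to every node $u\in(\{0,1\}^q)^t$ with $0\le t<r$. Let $A\ge1$ bound $\|b_u\|+2\|T_u\|$ over all nodes.

A target $f$ *follows* the branch $u^*=(u_1^*,\dots,u_r^*)$ if each vector $L_t:=L_{u^*_{<t}}(f)$ has entries at least $8$ where $u_t^*$ has a one, and entries at most $0$ where $u_t^*$ has a zero.

**Lemma C.1.** *For every tree and all weights $1\ge w_1\ge\dots\ge w_r>0$, there is a scheme with $\kappa=\mathrm{poly}(r,q,A)/w_r$ that has the following property. If $\|f\|\le2$ and $f$ follows a branch, then $f$ has a stable path that depends only on $L_1,\dots,L_r$. The branch can be read from every point within distance $1$ of the endpoint. The path consists of exact global minimizers if either*

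*(i) $\|L_u(f)\|\le\|L_t\|$ for all $t$ and all nodes $u$ of depth $t-1$, or*

*(ii) $w_t=(8A^2)^{-t}$ for all $t$.*

*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The parameters are a clock $z\in\mathbb R$ and vectors $v_1,\dots,v_r\in\mathbb R^q$. Define

$$\omega_0(x)=\omega(3-4x),\qquad\omega_1(x)=\omega(4x-5),\qquad\rho_t(z)=\omega(2rz-r-t+1),$$

$$\psi_u(v)=\prod_{j\le|u|}\prod_{l\le q}\omega_{u_{j,l}}(v_{j,l}).$$

The gates $\psi_u$ of a given depth have disjoint supports and take values in $[0,1]$. All ramps $\rho_t$ vanish for $z\le1/2$ and equal $1$ for $z\ge1$. On the support of $\rho_t$, the earlier ramps equal $1$.

Let $M$ be a sufficiently large multiple of $r^3A^2$, and set

$$H=\frac M2(z-\lambda)^2+\sum_{t=1}^rw_t\Big[\frac12\|v_t\|^2-\lambda\rho_t(z)\Big\langle v_t,\sum_{|u|=t-1}\psi_u(v)L_u(f)\Big\rangle\Big]. \tag{11}$$

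Let $\theta_0=0$, and let $\Theta$ be the open ball of radius $\sqrt rA+3$ around it. The objective has the form (1). Because the gates have disjoint supports, the derivatives of $c$ and $G$ up to order three are bounded by $\mathrm{poly}(r,q,A)$.

*Stability.* Let $\bar H$ be obtained from (11) by replacing each inner sum with $L_t$. Completing squares gives

$$\bar H=p_\lambda(z)+\sum_t\frac{w_t}2\|v_t-\lambda\rho_t(z)L_t\|^2,$$

$$p_\lambda(z)=\frac M2(z-\lambda)^2-\frac{\lambda^2}2\sum_tw_t\rho_t(z)^2\|L_t\|^2.$$

By the choice of $M$, we have $p_\lambda''\ge M/2$ and $|\partial_\lambda p_\lambda'|\le2M$. The minimizer $z(\lambda)$ of $p_\lambda$ is therefore unique and $4$-Lipschitz. It lies in $[0,1]$, equals $\lambda$ for $\lambda\le1/2$, and equals $1$ at $\lambda=1$. Our path is

$$z=z(\lambda),\qquad v_t=\lambda\rho_t(z(\lambda))L_t.$$

It minimizes $\bar H$ and has a polynomially bounded Lipschitz constant. It ends at $v_t=L_t$, so thresholding the entries at $4$ reads the branch.

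We claim that $H=\bar H$ near each point of the path. If $z(\lambda)$ lies outside the support of $\rho_t$, the $t$-th terms agree nearby. Otherwise $\lambda\ge1/2$, and $v_j=\lambda L_j$ for all $j<t$. These vectors have entries at least $4$ or at most $0$. In a neighborhood, the gate of $u^*_{<t}$ therefore equals $1$ and the other gates of that depth vanish. This proves the claim.

In the coordinates $(z,\,v_t-\lambda\rho_t(z)L_t)$, the Hessian of $\bar H$ is at least $w_rI$. This change of coordinates and its inverse have polynomially bounded Jacobians. Since the path consists of critical points, the Hessian of $H$ along it is at least $w_rI/\mathrm{poly}(r,q,A)$. The bound on third derivatives extends half of this bound to a ball of radius $w_r/\mathrm{poly}(r,q,A)$. The path is thus stable.

*Optimality under (i).* The $t$-th bracket in (11) is at least $-\lambda^2\rho_t(z)^2\|L_t\|^2/2$. Hence $H\ge p_\lambda(z)\ge p_\lambda(z(\lambda))$ everywhere.

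*Optimality under (ii).* Every bracket is at least $-A^2/2$. If $\lambda<1/4$, the path has value $0$. In this case $H\ge0$ for $z\le1/2$, and $H\ge M/32-rA^2/2\ge0$ for $z>1/2$.

Let $\lambda\ge1/4$ and fix $(z,v)$. Call an index $j<r$ *deviating* if $\rho_{j+1}(z)>0$ and $\|v_j-\lambda L_j\|>1/2$. The entries of $\lambda L_j$ are at least $2$ or at most $0$. If no index deviates, all active gates therefore select the true branch, and $H=\bar H\ge p_\lambda(z)$.

Otherwise, let $j$ be the first deviating index. The brackets with $t\le j$ agree with those of $\bar H$. Since $\rho_j(z)=1$, the $j$-th bracket exceeds its minimum by at least $1/8$. Hence

$$H\ge p_\lambda(z)+\frac{w_j}8-\frac{A^2}2\sum_{t>j}w_t\ge p_\lambda(z).\qquad\square$$

### C.2 PROOF OF THEOREM 4.11

We may assume that $r\le Q$. Draw the coins of the algorithm, and draw independent offsets $o_1,\dots,o_r$ uniformly from $[0,\tau)$. In round $t$, answer a query $\phi$ by rounding $\langle f,\phi\rangle$ down to the grid $o_t+\tau\mathbb Z$. This answer is valid. It is determined by the signs of the numbers

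$$\frac{16Q}{\delta\tau}\big(\langle f,\phi\rangle-b\big),\qquad b\in(o_t+\tau\mathbb Z)\cap[-2,2].$$

Use these numbers, over all queries of the round, as the entries of $L_u(f)$. Pad with zeros, and put $L_u=0$ at nodes that correspond to no run. This defines a tree with $q,A=\mathrm{poly}(Q,1/\tau,1/\delta)$.

For fixed $f$, the queries of round $t$ are independent of $o_t$. Each true value is thus within $\delta\tau/(2Q)$ of the grid with conditional probability at most $\delta/Q$. With probability at least $1-\delta$, this never happens, and $f$ follows the branch of the run.

Lemma C.1 with $w_t=1$ gives (a). For (b), use the weights in (ii), and let $U_f$ be the span of the queries along the branch. If $e\perp U_f$ and $\|e\|\le1$, then $f+e$ follows the same branch. Its path therefore consists of exact global minimizers.

Finally, up to a term independent of $\theta$, the objective (11) equals $R(\theta)-\lambda\beta(\theta)-\lambda\langle f,\Gamma(\theta)\rangle$ for smooth maps $R,\beta,\Gamma$. Define the model

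$$N_\theta(x)=\Big(\tfrac12\Gamma(\theta)(x),\ \ \tfrac12\beta(\theta),\ \ \sqrt{M'+R(\theta)-\tfrac14\|\Gamma(\theta)\|^2-\tfrac14\beta(\theta)^2}\Big),$$

where the polynomially bounded constant $M'$ keeps the radicand above $1$ on $\Theta$. Take source labels $y_s=0$ and target labels $y_t=(y,1,0)$. Then $\mathbb E\|(1-\lambda)y_s+\lambda y_t-N_\theta(x)\|^2$ equals (11), up to a term independent of $\theta$. □

### C.3 PROOF OF COROLLARY 4.12

In both parts, Theorem 4.11 turns algorithms into schemes.

For the other direction of (a), divide $[0,1]$ into $\lceil4\kappa^2\rceil$ equal stages. At each stage, run gradient descent with step size $1/(3\kappa)$, estimating every gradient to within $\kappa^{-3}$ by $d$ queries. Inside the strongly convex ball, one step changes the distance $D$ to the minimizer into at most

$$\Big(1-\frac1{3\kappa^2}\Big)D+\frac{\kappa^{-4}}3.$$

Hence $O(\kappa^2)$ steps reduce $D\le1/(2\kappa)$ to $D\le1/(4\kappa)$. Moving to the next stage adds at most $1/(4\kappa)$. The final iterate is thus within $1/\kappa$ of the endpoint.

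For the other direction of (b), draw the scheme, and let $\mathcal F\subseteq\mathcal F_n$ consist of the targets at which it succeeds. Run Algorithm 1 for the number of rounds in Theorem 4.9, and apply the read-out to the result. The success probability decreases by at most $\delta$, which is an arbitrary constant. □

## D STAIRCASE TARGETS

**Lemma D.1.** *Let an algorithm ask at most $Q$ queries of tolerance $\tau$ in $R$ rounds and then output $h\in\mathcal H$. Put $b=\lfloor m/(4R+4)\rfloor$. There is a rule for giving valid answers such that, for uniformly random $a$,*

$$\Pr\big[\|h-f_a\|^2\le1/2\big]\le2^{-b}\,(Q\tau^{-2}+256).$$

*Proof.* Define the tails

$$E_t=m^{-1/2}\sum_{j>tb}\chi_{a_1\dots a_j}.$$

Consider an ideal run in which a query $\phi$ of round $t$ receives the answer $\langle f_a-E_t,\phi\rangle$. Given the coins, the queries of round $t$ then depend only on the first $(t-1)b$ bits of $a$. Conditionally on these bits, any fixed string of length above $tb$ is a prefix of $a$ with probability at most $2^{-b}$. The Cauchy–Schwarz and Bessel inequalities give

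$$\mathbb E\langle E_t,\phi\rangle^2\le\sum_{j>tb}\mathbb E\langle\chi_{a_1\dots a_j},\phi\rangle^2\le2^{-b}\|\phi\|^2. \tag{12}$$

By Markov's inequality, all ideal answers are valid except with probability $2^{-b}Q\tau^{-2}$. Our rule gives the ideal answer when it is valid, and the exact value otherwise.

The output $h$ of the ideal run depends only on the coins and the first $Rb$ bits. Put $E=E_{R+1}$, so that $\langle f_a,E\rangle=\|E\|^2\ge3/4$. Then

$$\|h-f_a\|^2\ge2\langle f_a-h,E\rangle-\|E\|^2\ge\tfrac34-2\langle h,E\rangle.$$

Success therefore requires both $\|h\|\le2$ and $\langle h,E\rangle\ge1/8$. By (12) with $t=R+1$, this has probability at most $256\cdot2^{-b}$. □

### D.1 PROOF OF THEOREM 5.1

*Parts (a) and (b).* Fix a block length $\ell$. We build a tree of depth $r=\lceil m/\ell\rceil$ and width $q=2^\ell$. A node made of one-hot patterns encodes a binary prefix $u$. At this node, put

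$$L_u(f)=8\sqrt m\,\big(\langle f,\chi_{uv}\rangle\big)_v,$$

where $v$ ranges over the possible next blocks. If the last block is shorter, pad the vector with zeros. At all other nodes, put $L_u=0$. By Bessel's inequality, we may take $A=16\sqrt m$.

The staircase $f_a$ follows the branch that encodes $a$, and each $L_t$ has a single nonzero entry, equal to $8$. The same holds for $f_a+e$ whenever $e$ is orthogonal to the at most $r2^\ell$ monomials tested along this branch. The read-out recovers $a$ and returns $f_a$.

For (a), take $\ell=1$ and $w_t=1$. The tested monomials span $U_a$. At every node off the branch, $\|L_u(f_a+e)\|\le8\sqrt m\|e\|$. Condition (i) of Lemma C.1 thus holds when $\|e\|\le m^{-1/2}$.

For (b), take $\ell=\lceil\sqrt{m\log m}\rceil$ and the weights in condition (ii). Let $U_{f_a}$ be the span of the tested monomials. Then

$$\log\kappa=O(\ell+r\log m)=O(\sqrt{m\log m}).$$

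*Part (c).* Let $\mathcal F$ consist of the staircases that the scheme learns and at which it is $\eta$-robust, and let $\pi=|\mathcal F|/2^m$. Apply Theorem 4.9 with $\delta=1/2$, followed by the read-out. Output zero if the round budget is exhausted or if no consistent target remains.

This algorithm has $R+1\le C_1\eta^{-2}\log\kappa$ and $Q\tau^{-2}+256\le\kappa^{C_2}$, for absolute constants $C_1,C_2$. For uniform $a$, it succeeds with probability at least $\pi/2$. Lemma D.1 and the hypothesis $\log\kappa\le c_0\eta\sqrt m$ give

$$\log\pi\le2-\frac{m\eta^2}{4C_1\log\kappa}+C_2\log\kappa\le2-\Big(\frac1{4C_1c_0}-C_2c_0\Big)\eta\sqrt m.$$

Since $\eta\sqrt m\ge1$, the right-hand side is at most $-\eta\sqrt m$ when $c_0$ is small enough. □
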